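# Lower bounds on the dimension of convex solutions of RCC8 networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every consistent RCC8 network can be realized by convex regions in a space of sufficiently high dimension. Schockaert and Li bounded this dimension in terms of the relations that occur and of the number of variables. We study how far such bounds can be improved. First, we consider consistent atomic networks of arbitrary size in which every region is a proper part of at most $k$ others. For every $k\ge3$ we show that the worst-case dimension is exactly $4k-1$, for RCC8 as well as for RCC5. Second, for every $n\ge2$ we construct a consistent network with $3n+1-\lfloor\log_2(n+1)\rfloor$ variables that has no convex solution in $\mathbb R^n$. This answers the question of Schockaert and Li whether fewer than $3n$ variables can suffice. The logarithmic saving has the optimal order among networks whose non-minimal regions are pairwise connected and split into two pairwise overlapping families. Finally, we show that adding one region can raise the required dimension from three to an arbitrarily large value, which refutes their extension property.

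## 1. Introduction

The calculus RCC8 [2] describes how two regions are situated by one of eight base relations. The regions may be disconnected (**DC**), externally connected (**EC**), partially overlapping (**PO**) or equal (**EQ**), or one may be a tangential (**TPP**) or non-tangential (**NTPP**) proper part of the other. The coarser calculus RCC5 ignores boundaries. In the theory of conceptual spaces [3], concepts are convex regions of a feature space, and these relations express subsumption, compatibility and conceptual adjacency.

Convexity makes reasoning hard in the plane [4]. Schockaert and Li [1] showed that the difficulty disappears when enough dimensions are available, and they gave two kinds of bounds. The first kind restricts the base relations. For consistent atomic networks, three dimensions suffice without parthood and four suffice without **PO**. No fixed number suffices when disjointness, overlap and parthood are combined. The second kind depends on size. They state that $2n+1$ variables can always be realized in $\mathbb R^n$ for $n\ge2$, and for $n\ge4$ they give a network with $3n$ variables that cannot. They ask whether smaller counterexamples exist.

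We examine the limits of both kinds of bounds. Call $v$ an *ancestor* of $u$ if $u$ is a proper part of $v$. Our contributions are as follows.

1. The three-dimensional result of [1] concerns networks without ancestors. We determine its exact counterpart for consistent atomic networks with at most $k$ ancestors per variable, for every $k\ge3$. The dimension is $4k-1$, however many variables there are.
2. We give counterexamples to realizability in $\mathbb R^n$ with $3n+1-\lfloor\log_2(n+1)\rfloor$ variables. They are *two-sided*: the variables that have a proper part are pairwise connected and split into two pairwise overlapping families. Every two-sided counterexample has more than $3n-3\log_2n-23$ variables.
3. The size bound of [1] is derived from an extension property, by which a new region costs one dimension if pairwise overlapping regions have a common part. We show that under this hypothesis the cost is in fact unbounded.

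**Example 1.** The size bound of [1] covers networks of up to 1001 concepts in a space of 500 dimensions. By our first result, the same space accommodates every consistent atomic network in which each concept has at most 125 ancestors. The number 125 cannot be replaced by 126.

The closest work outside spatial reasoning concerns intersection patterns of convex sets. Wegner [5] and Perel'man [6] showed that every $j$-dimensional simplicial complex is the nerve of convex sets in $\mathbb R^{2j+1}$, and Tancer [7] proved that this is optimal. Two connected regions and their ancestors form up to $2k+2$ sets with a common point, so that theorem gives $4k+3$ dimensions for the intersection pattern alone. Our construction uses four fewer and realizes all the RCC8 relations. Our matching lower bound adapts Tancer's argument to binary constraints.

The examples for contributions 2 and 3 build on the lower bounds of [1], in which separating hyperplanes confine the contact points to ever smaller subspaces. A jump in dimension like that of contribution 3 is known for closed convex neural codes when a codeword is added [8]. Dimension bounds for hierarchies have also been studied for inner product embeddings, which represent only the ancestor relation [9].

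Section 2 reduces the construction of convex solutions to placing finitely many points, and Section 3 summarizes the results. Section 4 treats networks with few ancestors. Section 5 treats bounds in terms of the number of variables.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Statements of [1] are cited by their numbers in the arXiv version.

### 2.1. The region connection calculus

A *region* is a non-empty regular closed subset of $\mathbb R^d$. Two regions are *connected* if they intersect, and they *overlap* if their interiors intersect. Thus **DC** means not connected, and **EC** means connected but not overlapping. A proper part is non-tangential if it lies in the interior of the larger region. The relation **PO** means overlapping with neither region contained in the other. RCC5 merges **DC** with **EC**, and **TPP** with **NTPP**.

A network is *atomic* if it prescribes one base relation for each pair of variables. All networks below are atomic, and we eliminate **EQ** by identifying variables. A *solution* $\mathcal S$ assigns regions to the variables so that the prescribed relations hold, and a network is *consistent* if it has a solution. A solution is *convex* if all its regions are convex. Taking products with $\mathbb R$ turns a convex solution in $\mathbb R^d$ into one in $\mathbb R^{d+1}$.

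We describe a network by four relations on its variables: $u\le v$ for part of or equal to, $u\ll v$ for **NTPP**, $u\,\mathbf C\,v$ for connection, and $u\,\mathbf O\,v$ for overlap. A variable is *minimal* if no other variable is part of it. A network is *admissible* if the following conditions hold.

- **(A1)** The relation $\le$ is a partial order, $u\ll v$ implies $u<v$, and $u\le v\ll w\le z$ implies $u\ll z$.
- **(A2)** The relations $\mathbf C$ and $\mathbf O$ are reflexive and symmetric, and $\mathbf O$ implies $\mathbf C$. Both are preserved when an argument is replaced by an ancestor.
- **(A3)** If $u\,\mathbf C\,v$ and $v\ll w$, then $u\,\mathbf O\,w$.

Any four relations with these properties determine an atomic network. Consistent networks are clearly admissible. The converse is a form of the known completeness of path consistency, and it will follow from Lemma 1.

### 2.2. Convex sets and the van Kampen–Flores theorem

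If two convex regions do not overlap, some non-constant affine function is non-negative on the first and non-positive on the second. Such a function vanishes on their intersection and is non-zero on their interiors.

We also use the van Kampen–Flores theorem ([10], Theorem 5.1.1). Let $\Delta$ be the $j$-skeleton of the simplex with $2j+3$ vertices. For every continuous map from $\Delta$ to $\mathbb R^{2j}$, there are two disjoint faces of $\Delta$ whose images intersect.

### 2.3. Placements

Let $\Theta$ be an admissible network with variable set $V$. We form a network $\Theta^+$ by adding a variable $\bar v$ for each $v\in V$. The new variables are pairwise disconnected, and they have no proper parts and no ancestors. For $w\in V$ we set
$$\bar v\,\mathbf C\,w\iff v\le w,\qquad\qquad \bar v\,\mathbf O\,w\iff v\ll w .$$
By (A1), the network $\Theta^+$ is again admissible. It has the same non-minimal variables as $\Theta$.

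A *link* is a set $p=\{x,y\}$ of variables of $\Theta^+$ with $x\,\mathbf C\,y$, where $x=y$ is allowed. It stands for a common point of $x$ and $y$. We use the following terms.

- The link is *solid* if $x\,\mathbf O\,y$.
- It *lies in* $v$ if $x\le v$ or $y\le v$.
- It is *deep in* $v$ if $x\ll v$, or $y\ll v$, or it is solid and lies in $v$.

Conditions (A2) and (A3) give the following fact.

> **(F)** If a link lies in both $u$ and $v$, then $u\,\mathbf C\,v$. If it is moreover deep in one of them, then $u\,\mathbf O\,v$.

A *placement* $\pi$ maps the links to points of $\mathbb R^d$. Let $u,v$ be non-overlapping variables of $\Theta^+$. An affine function $\ell$ *separates* $u$ from $v$ if $\ell\circ\pi$ is

- non-negative on the links in $u$ and non-positive on the links in $v$;
- non-zero on the links that are deep in $u$ or in $v$;
- non-zero on all links in $u$ or in $v$, if $u$ and $v$ are disconnected.

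By (F), the following condition is sufficient for separation.

> **(S)** The function $\ell\circ\pi$ is positive on links in $u$ but not in $v$, negative on links in $v$ but not in $u$, and zero on links in both.

**Lemma 1.** *Let $\Theta$ be admissible. If some placement in $\mathbb R^d$ allows every non-overlapping pair of $\Theta^+$ to be separated, then $\Theta$ has a solution by compact convex regions in $\mathbb R^d$.*

*Proof.* Let $\rho(v)$ be the number of variables $u\le v$, and let $\delta>0$. Let $\mathcal S(v)$ be the convex hull of

- the points $\pi(p)$, for $p$ in $v$, and
- the closed balls with centre $\pi(p)$ and radius $\delta\rho(v)$, for $p$ deep in $v$.

The link $\{v\}$ is deep in $v$, so $\mathcal S(v)$ is a compact convex region.

If $u\le v$, then $\mathcal S(u)\subseteq\mathcal S(v)$. If $u\ll v$, then every link in $u$ is deep in $v$ and $\rho(u)<\rho(v)$, so $\mathcal S(u)$ lies in the interior of $\mathcal S(v)$. The link $\{u,v\}$ gives a common point when $u\,\mathbf C\,v$, and a common interior point when $u\,\mathbf O\,v$. For small $\delta$, the separating functions show that non-overlapping variables receive regions with disjoint interiors, and that disconnected variables receive disjoint regions.

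It remains to exclude unwanted inclusions between variables $v,w\in V$. The region $\mathcal S(\bar v)$ meets $\mathcal S(v)$. If $v\not\le w$, it misses $\mathcal S(w)$, so $\mathcal S(v)\not\subseteq\mathcal S(w)$. If $v\not\ll w$, it does not overlap $\mathcal S(w)$. Being regular closed, it then misses the interior of $\mathcal S(w)$, so $\mathcal S(v)$ is not contained in that interior. ∎

**Corollary 1.** *Every admissible network is consistent.*

*Proof.* Use one coordinate for each variable $v$ of $\Theta^+$, equal to $1$ on the links in $v$ and to $0$ on the others. Differences of coordinates satisfy (S). ∎

Our placements use squares of polynomials, as in the usual proof that cyclic polytopes are neighborly [11]. Choose distinct positive integers $\tau_v$ for the variables of $\Theta^+$. For a link $p=\{x,y\}$, put
$$Q_p(t)=(t-\tau_x)^2(t-\tau_y)^2 .$$
A link $p$ lies in a minimal variable $u$ if and only if $u\in p$. In that case $Q_p(\tau_u)=0$, and otherwise $Q_p(\tau_u)\ge1$.

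**Lemma 2.** *For every admissible $\Theta$, there is a placement in $\mathbb R^4$ that allows every non-overlapping pair of $\Theta^+$ with a minimal member to be separated.*

*Proof.* Identify $\mathbb R^4$ with the monic quartics. Place a solid link $p$ at $Q_p-\frac12$, and any other link $p$ at $Q_p$. For minimal $u$, the function $Q\mapsto-Q(\tau_u)$ equals $\frac12$ on the links deep in $u$ and $0$ on the other links in $u$. It is at most $-\frac12$ on all remaining links. By (F), it separates $u$ from any externally connected variable. After adding $\frac14$, it separates $u$ from any disconnected variable. ∎

## 3. Overview of the results

The table lists our bounds. All networks in it are consistent and atomic.

| Networks | Lower bound | Upper bound |
|---|---|---|
| At most $k\ge3$ ancestors per variable | $4k-1$ dimensions may be needed (Prop. 1) | $4k-1$ dimensions suffice (Prop. 2) |
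| One variable added to a network with a convex solution in $\mathbb R^3$ | Any number of dimensions may be needed (Prop. 3) | None exists |
| Two-sided | $3n+1-\lfloor\log_2(n+1)\rfloor$ variables may need more than $n$ dimensions (Prop. 4) | $m/3+\log_2m+6$ dimensions suffice for $m$ variables (Prop. 5) |

The value $4k-1$ arises as follows. One overlap constraint can force $2k$ non-minimal regions to share a point. Their intersection pattern can therefore imitate a complex of dimension $2k-1$, which may need $4k-1$ dimensions.

For the upper bound, the minimal regions must be accommodated at no further cost. We represent a link by a polynomial with a double root for each non-minimal region in which it lies. We then perturb the derivatives at these roots so that they record which minimal regions the link belongs to.

The saving in Proposition 4 has a different source. A counterexample needs many linearly independent separating hyperplanes. In the $3n$-variable network of [1], each hyperplane after the first requires a new witness region. We show that logarithmically many hyperplanes need no witnesses of their own, because overlaps between regions that are already present can serve this purpose.

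## 4. Restricting the number of ancestors

When naming a set of base relations, we take the inverses of its members to be included.

### 4.1. Lower bounds

**Proposition 1.** *Let $k\ge1$. Over each of the sets*
$$\{\mathbf{DC},\mathbf{PO},\mathbf{TPP}\},\qquad\{\mathbf{EC},\mathbf{PO},\mathbf{TPP}\},\qquad\{\mathbf{DC},\mathbf{PO},\mathbf{NTPP}\},$$
*there is a consistent atomic network with at most $k$ ancestors per variable that has no convex solution in $\mathbb R^{4k-2}$. The same holds for RCC5.*

*Proof.* Let $\Delta$ be the complex whose faces are the non-empty subsets of $[4k+1]$ of size at most $2k$. A *chain* is a set of faces that is totally ordered by inclusion.

Introduce a variable $b_\sigma$ for each face $\sigma$, and a variable $a_E$ for each chain $E$ of exactly $k$ faces. The only proper inclusions are $a_E<b_\sigma$ for $\sigma\in E$, so no variable has more than $k$ ancestors. Associate the chain $\{\sigma\}$ with $b_\sigma$ and the chain $E$ with $a_E$. Two variables overlap if and only if the union of their chains is a chain.

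For the three sets of base relations we take, respectively:

- $\mathbf C=\mathbf O$, with $\ll$ empty;
- all pairs connected, with $\ll$ empty;
- $\mathbf C=\mathbf O$, with $\ll$ equal to $<$.

Passing to an ancestor replaces a chain by a subset of it. Hence all three networks are admissible, and therefore consistent. The rest of the proof uses only parthood and overlap, so it also applies to their common RCC5 network.

Suppose that $\mathcal S$ is a convex solution in $\mathbb R^{4k-2}$. Every non-empty chain $E$ extends to a chain of $2k$ faces, which is the union of two chains $E',E''$ of $k$ faces. Choose a point $z_E$ interior to both $\mathcal S(a_{E'})$ and $\mathcal S(a_{E''})$. This point is interior to $\mathcal S(b_\sigma)$ for every $\sigma\in E$.

We now follow Tancer [7]. The vertices of the second barycentric subdivision of $\Delta$ are the non-empty chains, and its simplices are the sequences $E_0\subset\dots\subset E_r$. Map each $E$ to $z_E$ and extend affinely on each simplex. By convexity, the simplex $E_0\subset\dots\subset E_r$ is mapped into the interior of $\mathcal S(b_\sigma)$ for any $\sigma\in E_0$.

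The simplices that subdivide a face $\alpha$ involve only subsets of $\alpha$. So the image of $\alpha$ is covered by the interiors of the regions $\mathcal S(b_\sigma)$ with $\sigma\subseteq\alpha$. If $\alpha$ and $\beta$ are disjoint, then faces $\sigma\subseteq\alpha$ and $\sigma'\subseteq\beta$ are incomparable, so $b_\sigma$ and $b_{\sigma'}$ do not overlap. Thus disjoint faces have disjoint images. This contradicts the van Kampen–Flores theorem for $j=2k-1$. ∎

**Remark 1.** The corollary following Proposition 19 of [1] lists four sets of base relations as requiring unbounded dimension: the three above, and $\{\mathbf{EC},\mathbf{PO},\mathbf{NTPP}\}$. The fourth entry is incorrect. In a consistent atomic network over that set all pairs are connected, so by (A3) every non-minimal variable overlaps all others. Every non-overlapping pair of $\Theta^+$ then has a minimal member, and Lemmas 1 and 2 give a convex solution in $\mathbb R^4$.

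### 4.2. Upper bounds

**Proposition 2.** *Let $k\ge3$. Every consistent atomic RCC8 network with at most $k$ ancestors per variable has a convex solution in $\mathbb R^{4k-1}$.*

*Proof.* We work in $\Theta^+$, where each variable still has at most $k$ ancestors. Let $N$ be the set of non-minimal variables. For every variable $v$, there are at most $k$ variables $f\in N$ with $v\le f$. Indeed, they are all ancestors of any minimal variable below or equal to $v$.

*Associating links with polynomials.* Choose distinct negative numbers $s_f$ for $f\in N$, and $k$ further negative numbers as spares. Call all these numbers *labels*. For each variable $v$, pad the set $\{s_f: f\in N,\ v\le f\}$ with spares to obtain a set $L_v$ of exactly $k$ labels.

For a link $p=\{x,y\}$, let $L_p=L_x\cup L_y$. Then $|L_p|\le2k$, and $p$ lies in $f\in N$ if and only if $s_f\in L_p$. Define
$$B_p(t)=t^{\,4k-2|L_p|}\prod_{s\in L_p}(t-s)^2 .$$
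This polynomial has a double root at each label in $L_p$ and is positive at all other labels. By Hermite interpolation, there is a polynomial $R_p$ of degree less than $2|L_p|$ with $R_p(s)=0$ and $R_p'(s)=Q_p(s)$ for all $s\in L_p$.

For a small $\varepsilon>0$, to be fixed later, let $P_p=B_p+\varepsilon R_p$. This polynomial is monic of degree $4k$, and
$$P_p(s)=0,\qquad P_p'(s)=\varepsilon\,Q_p(s)\qquad\text{for } s\in L_p. \tag{1}$$
Let $\pi(p)\in\mathbb R^{4k-1}$ consist of the coefficients of $t,\dots,t^{4k-1}$ in $P_p$. Since only the constant term is discarded, $P_p(s)-P_p(s')$ and $P_p'(s)$ are affine functions of $\pi(p)$ for fixed $s,s'$.

*A first separation.* For a variable $v$, put $K_v=\{s_v\}$ if $v\in N$, and $K_v=L_v$ if $v$ is minimal. In both cases, $K_v\subseteq L_p$ for every link $p$ in $v$.

Fix non-overlapping variables $u,v$. From now on we consider only links that lie in $u$ or in $v$. Let $K=K_u\cup K_v$ and
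$$H(P)=\frac1{|K_v|}\sum_{s\in K_v}P(s)-\frac1{|K_u|}\sum_{s\in K_u}P(s).$$
Then $H(P_p)$ is an affine function of $\pi(p)$. Call $p$ *critical* if $K\subseteq L_p$. By (1), $H(P_p)=0$ for critical $p$.

A non-critical link lies in exactly one of $u$ and $v$. If it lies in $u$, then $B_p$ vanishes on $K_u$ and is positive at some label of $K_v$, so $H(B_p)>0$. Symmetrically, $H(B_p)<0$ if it lies in $v$.

*Separating the critical links.* We claim that there is a function
$$G(Q)=\gamma_0+\sum_{s\in K}\gamma_s\,Q(s) \tag{2}$$
on monic quartics such that $G(Q_p)$ has the sign required by (S) for every critical link $p$. Up to symmetry there are three cases.

- *Both $u$ and $v$ belong to $N$.* Every critical link lies in both, so we take $G=0$.

- *The variable $u$ is minimal and $v\in N$.* Since $u\not\le v$, we have $s_v\notin L_u$, so $|K|=k+1\ge4$. A monic quartic depends affinely on its values at four given points. Hence $G(Q)=-Q(\tau_u)$ can be written in the form (2). Every critical link $p$ lies in $v$. The value $G(Q_p)$ is zero if $p$ also lies in $u$, and negative otherwise.

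- *Both $u$ and $v$ are minimal.* Choose three labels $s_1,s_2,s_3\in K$ and let $D(t)=(t-s_1)(t-s_2)(t-s_3)$. Labels are negative, so $D(\tau_u)$ and $D(\tau_v)$ are positive. Put
$$G(Q)=\frac{Q(\tau_v)}{D(\tau_v)}-\frac{Q(\tau_u)}{D(\tau_u)} .$$
This function is unchanged when a scalar multiple of $D$ is added to $Q$. Two monic quartics that agree at $s_1,s_2,s_3$ differ by such a multiple, so $G$ can be written in the form (2). Its signs are as required, because $Q_p(\tau_u)$ is zero on links in $u$ and positive on other links, and likewise for $v$.

*Combining the two functions.* Choose $\Lambda>0$ so large that, for every non-critical link $p$, the number
$$\Lambda H(B_p)+\sum_{s\in K}\gamma_sB_p'(s) \tag{3}$$
has the same sign as $H(B_p)$. Neither $\Lambda$ nor $G$ depends on $\varepsilon$. Define an affine function of $\pi(p)$ by
$$\ell(\pi(p))=\Lambda H(P_p)+\varepsilon\gamma_0+\sum_{s\in K}\gamma_sP_p'(s).$$
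On a critical link it equals $\varepsilon G(Q_p)$, by (1). On a non-critical link it tends to (3) as $\varepsilon\to0$. So $\ell$ satisfies (S) for all sufficiently small $\varepsilon$. There are finitely many pairs $u,v$, so one value of $\varepsilon$ works for all of them, and Lemma 1 completes the proof. ∎

A consistent atomic RCC5 network has a consistent atomic RCC8 refinement with the same ancestors. We therefore obtain the following result.

**Corollary 2.** *Let $k\ge3$. The least dimension in which all consistent atomic RCC8 networks with at most $k$ ancestors per variable have convex solutions is $4k-1$. The same holds for RCC5, and for each of the three sets of base relations in Proposition 1.*

**Remark 2.** For $k\in\{1,2\}$, choose $3-k$ further negative numbers $s$ and append the values $\varepsilon Q_p(s)$ to $\pi(p)$. The function $G$ may then use these numbers as well as $K$, and the same proof gives a convex solution in $\mathbb R^{3k+2}$. We do not determine the exact dimension in these two cases.

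## 5. Bounds for general RCC8 networks

### 5.1. Adding one region

An **O**-*clique* is a set of pairwise overlapping variables. It *has a common part* in a solution if its regions intersect in a region. Corollary 15 of [1], a special case of Proposition 20 there, makes the following assertion about a consistent atomic network. If deleting one variable leaves a network with a convex solution in $\mathbb R^d$ in which every **O**-clique has a common part, then the whole network has a convex solution in $\mathbb R^{d+1}$. We show that $d+1$ cannot be replaced by any function of $d$.

**Proposition 3.** *For every $n\ge1$ there is a consistent atomic network with $3n+1$ variables, one of which is $x$, with the following properties.*

1. *The network without $x$ has a convex solution in $\mathbb R^3$ in which every **O**-clique has a common part.*
2. *Every convex solution of the whole network has dimension at least $n$.*

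*Proof.* Identify $\mathbb R^3$ with the monic cubics. For $i\in[n]$, consider the convex sets
$$\begin{aligned}
F_i&=\{P: P(i)\ge0\},\\
G_i&=\{P: P(j)\le0\text{ for all }j\in[i]\},\\
E_i&=\{P: P(j)\le0\text{ for all }j\in[i-1],\text{ and }P(i)\ge\tfrac1{10}\}.
\end{aligned}$$
For $i\in[n+1]$ and $1\le j<i$, put
$$P_i=(t-i+\tfrac12)^3,\qquad P_{ji}=(t-j)^2(t-i+\tfrac12).$$
Let $D$ be a closed ball with all these points in its interior, and let $D'$ be a strictly larger concentric ball. Define the regions
$$f_i=F_i\cap D',\qquad g_i=G_i\cap D,\qquad e_i=E_i\cap D .$$

The sets $F_i,G_i,E_i$ are unbounded, since they contain $P_i+\lambda$, $P_{n+1}-\lambda$ and $P_i+\lambda(t-i+\frac12)$, respectively, for all $\lambda\ge0$. So all $3n$ regions meet the boundary of $D$, and each $f_i$ also meets the boundary of $D'$.

The point $P_i$ is interior to $f_j$ for $i\le j$, to $g_j$ for $i>j$, and to $e_j$ for $i=j$. It lies in none of the other regions. In particular, the $3n$ regions are distinct, and we let $\Theta_0$ be the network that they satisfy.

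Associate the integer intervals $[1,j]$, $[j+1,n+1]$ and $\{j\}$ with $f_j$, $g_j$ and $e_j$. If the intervals of two regions are disjoint, let $j$ be the right endpoint of the earlier interval. The hyperplane $P(j)=0$ then separates the interiors of the two regions. Hence the intervals of an **O**-clique intersect pairwise, so they have a common element $i$. The point $P_i$ is then interior to all regions of the clique, which proves property 1.

Add a minimal variable $x$ that is a tangential proper part of every $f_i$ and is externally connected to every $g_i$ and $e_i$. The resulting network is admissible, by the following observations.

- No $f_i$ is contained in a $g_j$ or an $e_j$, or in the interior of any of the regions. This gives (A1).
- The regions $f_i$ overlap one another, and each is connected to all $3n$ regions. The connections not witnessed by a point $P_i$ follow from $P_{ji}\in f_j\cap e_i$ for $j<i\le n$, and from $P_{j,n+1}\in f_j\cap g_l$ for all $l$. This gives (A2).
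- No region lies in the interior of $D$, so only the $f_i$ have non-tangential proper parts. Since $x$ overlaps every $f_i$, this gives (A3).

Now let $\mathcal S$ be any convex solution. Let $\ell_i$ be a non-constant affine function that is non-negative on $\mathcal S(f_i)$ and non-positive on $\mathcal S(g_i)$. Choose $z_i\in\mathcal S(x)\cap\mathcal S(e_i)$ for $i\in[n]$, and $z_{n+1}\in\mathcal S(x)\cap\mathcal S(g_n)$.

For $j<i$, the point $z_i$ lies in both $\mathcal S(f_j)$ and $\mathcal S(g_j)$, so $\ell_j(z_i)=0$. Since $e_i\ll f_i$, we have $\ell_i(z_i)>0$ for $i\in[n]$. Thus $z_i$ is outside the affine hull of $z_{i+1},\dots,z_{n+1}$, and the $n+1$ points are affinely independent. ∎

The construction in [1] builds the new region from the intersection of its ancestors. The hypothesis on **O**-cliques makes that intersection non-empty, but does not make it meet the regions that the new region has to touch. The proof of the $2n+1$ bound in [1] invokes the extension property and therefore has a gap. Our example does not contradict the bound itself, and we do not use that bound.

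### 5.2. Lower bounds

A network is *two-sided* if its non-minimal variables are pairwise connected and can be partitioned into at most two **O**-cliques.

**Proposition 4.** *For every $n\ge2$ there is a consistent atomic two-sided network with $3n+1-\lfloor\log_2(n+1)\rfloor$ variables that has no convex solution in $\mathbb R^n$.*

*Proof.* Let $h=\lfloor\log_2(n+1)\rfloor$, so that $1\le h\le n-1$. The variables are

- $x,y,u,v$;
- $f_i$ and $g_i$, for $i\in[n-1]$;
- $e_i$, for $h<i\le n-1$.

There are $3n+1-h$ of them.

The set $[h]$ has $2^h-2\le n-1$ non-empty proper subsets. We can therefore assign distinct indices $\iota(X)\in[n-1]$ to these subsets, with $\iota(\{j\})=j$ for singletons and $\iota(X)>h$ when $|X|\ge2$. Let $A$ be the set of indices $\iota(X)$ with $|X|\ge2$ and $1\in X$, and let $B=\{h+1,\dots,n-1\}\setminus A$. A *split* is a partition $(I,J)$ of $[h]$ with $1\in I$ and $J\ne\emptyset$.

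*The network.* We impose the following constraints.

- **(a)** For all $i$, we have $x,y\le f_i$ and $u,v\le g_i$. Each of $x,y$ is connected to each of $u,v$.
- **(b)** For $i\in A$, we have $e_i\ll g_i$ and $e_i\,\mathbf C\,u$, and $e_i\le f_j$ for all $j<i$.
- **(c)** For $i\in B$, we have $e_i\ll f_i$ and $e_i\,\mathbf C\,x$, and $e_i\le g_j$ for all $j<i$.
- **(d)** For each split $(I,J)$, we have $f_{\iota(I)}\le f_j$ for $j\in I$, and $g_{\iota(J)}\le g_j$ for $j\in J$. Moreover $f_{\iota(I)}\,\mathbf O\,g_{\iota(J)}$.

These inclusions, with reflexivity, already satisfy (A1). To see this, note that a proper inclusion $f_i<f_j$ occurs only for $i\in A$ and $j\le h$. The proper parts of such an $f_i$ are $x$, $y$ and the $e_l$ with $l\in A$ and $l>i$, all of which are listed as parts of $f_j$. The same holds for $g_i<g_j$, with $B$ in place of $A$. Finally, in each listed instance of $\ll$, the smaller variable is minimal and the larger one has no ancestors.

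Call a pair of variables *basic* if they are equal, or are listed above as connected or overlapping. Define $w\,\mathbf C\,z$ to hold if there is a basic pair $w',z'$ with $w'\le w$ and $z'\le z$. Define $w\,\mathbf O\,z$ to hold if this pair can be chosen so that $w'=z'$, or the pair is listed as overlapping, or $w'\ll w$, or $z'\ll z$.

Then (A2) and (A3) hold, so we obtain a consistent atomic network. Its non-minimal variables are the $f_i$, which all contain $x$, and the $g_i$, which all contain $u$. Since $x\,\mathbf C\,u$, the network is two-sided. The variables $x,y,u,v$ are minimal, so $x\,\mathbf{DC}\,y$ and $u\,\mathbf{DC}\,v$.

We check that $f_i$ and $g_i$ do not overlap, by excluding each way in which they could.

- They have no common part. The variables $e_l$ below $f_i$ are those with $l>i$ and $l\in A$, together with $e_i$ if $i\in B$. For $g_i$ the roles of $A$ and $B$ are exchanged. No other variable could be a common part.
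- They do not contain the two members of an overlap from (d). Indeed, $f_{\iota(I)}\le f_i$ means that $i\in I$ or $i=\iota(I)>h$, and similarly for $J$. These conditions cannot hold for both $I$ and $J$.
- If $w'\ll f_i$, then $i\in B$ and $w'=e_i$. This variable forms a basic pair only with itself and with $x$, and neither is part of $g_i$. The case $z'\ll g_i$ is symmetric.

*The separating hyperplanes are independent.* Suppose that $\mathcal S$ is a convex solution in $\mathbb R^n$. Let $\ell_i$ be a non-constant affine function that is non-negative on $\mathcal S(f_i)$ and non-positive on $\mathcal S(g_i)$. Suppose that $\sum_j\lambda_j\ell_j=0$ with some coefficient non-zero, and let $i$ be the largest index with $\lambda_i\ne0$.

Assume first that $i>h$. Take a point of $\mathcal S(e_i)\cap\mathcal S(u)$ if $i\in A$, or of $\mathcal S(e_i)\cap\mathcal S(x)$ if $i\in B$. It lies in $\mathcal S(f_j)\cap\mathcal S(g_j)$ for every $j<i$, and in the interior of $\mathcal S(g_i)$ or $\mathcal S(f_i)$. So $\lambda_i\ell_i$ is the only non-zero term at this point, a contradiction.

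Assume next that $i\le h$. After changing all signs if necessary, we have $\lambda_1\ge0$. Let $I=\{j\in[h]:\lambda_j\ge0\}$ and $J=[h]\setminus I$. If $J=\emptyset$, take an interior point of $\mathcal S(x)$. Otherwise, take a point interior to both $\mathcal S(f_{\iota(I)})$ and $\mathcal S(g_{\iota(J)})$. At this point $\ell_j>0$ for $j\in I$ and $\ell_j<0$ for $j\in J$. Hence $\sum_j\lambda_j\ell_j$ is positive there, again a contradiction.

*The contradiction on a line.* We finish as in [1]. By (a), all the $\ell_i$ vanish on
$$\big(\mathcal S(x)\cup\mathcal S(y)\big)\cap\big(\mathcal S(u)\cup\mathcal S(v)\big),$$
which is non-empty. They are $n-1$ linearly independent affine functions, so their common zeros form a line. On this line, $\mathcal S(x)$ and $\mathcal S(y)$ cut out disjoint non-empty closed intervals. Both $\mathcal S(u)$ and $\mathcal S(v)$ meet both intervals, so both contain the gap between them. This contradicts $u\,\mathbf{DC}\,v$. ∎

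**Example 2.** For $n=2$ and $n=3$ the construction has 6 and 8 variables, as do the counterexamples of [1]. For $n=4$ we have $h=2$, $A=\emptyset$ and $B=\{3\}$, and (d) reduces to $f_1\,\mathbf O\,g_2$. This gives 11 variables instead of 12. For every $n\ge4$ the number of variables is below $3n$.

### 5.3. Upper bounds for two-sided networks

We now show that a two-sided network cannot save more than logarithmically many variables. The proof uses the method of Alon, Frankl and Rödl [12], in which a sign vector with few sign changes is realized by a polynomial of low degree.

**Proposition 5.** *Every consistent atomic two-sided network with $m$ variables has a convex solution of dimension at most $m/3+\log_2m+6$.*

*Proof.* By Lemma 2, four coordinates deal with all non-overlapping pairs of $\Theta^+$ that have a minimal member. The other non-overlapping pairs are the edges of the graph $\Gamma$ of **EC** relations between non-minimal variables. This graph is bipartite. By König's theorem, it has a minimum vertex cover $W$ and a matching of the same size $c$. In particular, $\Theta$ has at most $m-2c$ minimal variables.

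We assign a vector $z_p\in\mathbb R^W$ to each link $p$, so that for every edge $fg$ with $f\in W$ the coordinate $z_p(f)$ separates $f$ from $g$. It then suffices to show that these vectors lie in a subspace of dimension at most $m/3+\log_2m+2$.

*Links that are not solid.* For a variable $x$ of $\Theta^+$ and $f\in W$, define
$$\psi_x(f)=\begin{cases}1&\text{if }x\ll f,\\-1&\text{if }x\ll g\text{ for some neighbour }g\text{ of }f\text{ in }\Gamma,\\0&\text{otherwise.}\end{cases}$$
The first two cases exclude each other. For a non-solid link $p=\{x,y\}$, let $z_p=\psi_x+\psi_y$.

Let $fg$ be an edge with $f\in W$. If $p$ lies in $f$, then by (F) it is not deep in any neighbour of $f$. So $z_p(f)\ge0$, with strict inequality if $p$ is deep in $f$. If $p$ lies in $g$, then it is not deep in $f$. So $z_p(f)\le0$, with strict inequality if $p$ is deep in $g$.

If $\psi_x\ne0$, then $x$ is a non-tangential proper part of one end of an edge. By (A3), it is disconnected from the other end. Since the network is two-sided, $x$ is a minimal variable of $\Theta$. Hence the span $U_1$ of the vectors $\psi_x$ has dimension $r\le m-2c$.

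*Solid links.* For a solid link $p$, put $\sigma_p(f)=1$ if $p$ lies in $f$, and $\sigma_p(f)=-1$ otherwise. By (F), any vector $z_p$ with the signs $\sigma_p$ meets our requirements.

Choose $W_0\subseteq W$ of size $r$ such that $U_1$ projects bijectively onto $\mathbb R^{W_0}$. List the other elements of $W$ as $f_1,\dots,f_q$, where $q=c-r$. Take independent uniform signs $\eta_1,\dots,\eta_q$, and let $X_p$ be the number of sign changes in the sequence $(\eta_i\sigma_p(f_i))_{i\le q}$. The possible changes occur independently with probability $\frac12$, so
$$\mathbb E\big[4^{X_p}\big]\le(5/2)^q\le4^{2q/3}.$$
There are at most $4m^2$ links. We can therefore fix the signs so that $\sum_p4^{X_p}\le4m^2\,4^{2q/3}$. Every solid link then satisfies
$$X_p\le\kappa:=\tfrac23q+\log_2m+1 .$$

Let $U_2$ consist of the vectors that vanish on $W_0$ and have coordinates $\eta_iR(i)$ at $f_i$, where $R$ ranges over the polynomials of degree at most $\kappa$. By placing one root of $R$ at each sign change, we find a vector of $U_2$ with the signs $\sigma_p$ outside $W_0$. Some vector of $U_1$ has the signs $\sigma_p$ on $W_0$. Adding to it a large multiple of the former vector gives a suitable $z_p$.

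All the vectors $z_p$ lie in $U_1+U_2$, and
$$\dim(U_1+U_2)\le r+\kappa+1=\frac{r+2c}{3}+\log_2m+2\le\frac m3+\log_2m+2 .$$
Lemma 1 completes the proof. ∎

**Corollary 3.** *For $n\ge2$, let $m(n)$ be the least number of variables of a consistent atomic two-sided network with no convex solution in $\mathbb R^n$. Then*
$$3n-3\log_2n-23<m(n)\le3n+1-\lfloor\log_2(n+1)\rfloor .$$

*Proof.* The right inequality is Proposition 4, and it implies $m(n)\le3n$. Proposition 5 then gives $n<m(n)/3+\log_2(3n)+6$, from which the left inequality follows. ∎

## 6. Conclusions

We have determined how the dimension of convex solutions depends on the number of ancestors. For consistent atomic networks with at most $k\ge3$ ancestors per variable, $4k-1$ dimensions always suffice and are sometimes necessary. This gives a condition under which ordinary RCC8 reasoning is complete for convex regions, and which does not limit the number of concepts. We have also shown that fewer than $3n$ variables can rule out a convex solution in $\mathbb R^n$, and that the cost of adding a single region is unbounded.

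Two questions remain. The exact dimension for one or two ancestors is not settled here. More importantly, we have not determined the size of a smallest counterexample among all networks. By Corollary 3, a counterexample with substantially fewer variables than ours cannot be two-sided. It must contain two disconnected non-minimal regions, or an odd cycle of externally connected non-minimal regions.
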